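\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Tm}{T_{\min}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title[Minimal null control time for a structured population]{Breaks in Fertility and the Minimal Null Control Time for a Degenerate Structured Population Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

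\begin{abstract}
We study a linear population model structured by age, size and position, with degenerate diffusion and a control localized in all three variables. The underlying heat equation is assumed to be null controllable in any time. Earlier null controllability results for this model require the control to act before the age of first reproduction. We remove this requirement when the controlled ages contain a break of the net maternity function, such as a jump or a corner, and this function has no stronger singularity elsewhere. In that case we find the exact minimal time, in which the maximum of two age delays replaces their sum. This covers every fertility rate of bounded variation with a jump inside the controlled ages. The break cannot simply be omitted. Suppose that the control misses part of the habitat and acts strictly inside an age interval on which net maternity is analytic, with derivatives spanning a dense subspace of $L^2$. Then the system is not null controllable before the time at which it dies out by itself.
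\end{abstract}

\maketitle

\section{Well-posedness and main results}

In many species the fate of an individual depends on its size and location as well as on its age, and an intervention reaches only part of the population in each of these variables. The known null controllability results for such populations remove each generation before it reproduces. This paper studies a second mechanism, in which the controlled individuals cancel the births due to all the others. Whether this can be done depends on the singularities of the fertility rate.

We consider the model of Simpor\'e, El Gantouh and Biccari \cite{SEB} (see Webb \cite{We} for its background):
\begin{equation}\label{sys}
\begin{cases}
y_t+y_a+y_s-k(x)y_{xx}-b(x)y_x+(\mu_1(a)+\mu_2(s))y=mu,\\
y(0,a,s,t)=y(1,a,s,t)=0,\qquad y(x,a,0,t)=0,\\
y(x,0,s,t)=\displaystyle\int_0^A\beta(a)y(x,a,s,t)\,da,\\
y(x,a,s,0)=y_0(x,a,s).
\end{cases}
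\end{equation}
The unknown $y$ is the density at position $x\in(0,1)$, age $a\in(0,A)$, size $s\in(0,S)$ and time $t\in(0,T)$. The function $m$ is the indicator of $\omega\times(a_1,a_2)\times(s_1,s_2)$, where $\omega=(l_1,l_2)\subset(0,1)$ is nonempty, $0\le a_1<a_2\le A$ and $0\le s_1<s_2\le S$. As in \cite{SEB}, no sign constraint is imposed on $u$ or $y$. The demographic hypotheses are:
\begin{itemize}
\item[\bf(H1)] $\mu_1\ge0$, and $\mu_1\in L^1(0,a^*)$ for every $a^*<A$;
\item[\bf(H2)] $\mu_2\ge0$, and $\mu_2\in L^1(0,s^*)$ for every $s^*<S$;
\item[\bf(H3)] $\beta\in L^\infty(0,A)$, $\beta\ge0$ and $\beta\not\equiv0$.
\end{itemize}
The total mortalities $\int_0^A\mu_1$ and $\int_0^S\mu_2$ may be infinite. We do not assume that $\beta$ vanishes near $0$.

\begin{assumption}\label{A1}
We have $k,b\in C([0,1])$, $b/k\in L^1(0,1)$, and $k(x)\ge c\,[x(1-x)]^M$ for some $c>0$ and $M\in[0,2)$.
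\end{assumption}

Put $\gamma(x)=\exp\int_{1/2}^x b/k$ and $\sigma=k/\gamma$. Let $H=L^2((0,1),dx/\sigma)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $Lw=kw''+bw'=\sigma(\gamma w')'$ be the negative self-adjoint operator in $H$ defined by the form $\int_0^1\gamma|w'|^2$ on $H^1_0(0,1)$.

\begin{assumption}\label{A2}
For every $h>0$ and $w_0\in H$ there is $f\in L^2(0,h;H)$ such that the solution of $w'=Lw+\one_\omega f$, $w(0)=w_0$, satisfies $w(h)=0$.
\end{assumption}

The hypotheses of \cite{SEB} imply both assumptions. Their condition $xk'\le M_1k$ makes $k/x^{M_1}$ nonincreasing, and similarly at $x=1$. Assumption \ref{A2} is the dual form of \cite[Proposition 2.3]{SEB}, which comes from the work of Cannarsa, Fragnelli and Rocchetti \cite{CFR1,CFR2}. An example is $k=x^{M_1}(1-x)^{M_2}$ and $b=0$, with $M_1,M_2\in(0,2)$. Hypotheses (H1)--(H3) and Assumptions \ref{A1}--\ref{A2} are in force throughout.

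Let $K=L^2((0,A)\times(0,S);H)$. For $y_0\in K$ and $u\in L^2(0,T;K)$, system \eqref{sys} has a unique mild solution $y\in C([0,T];K)$. It is obtained by integration along characteristics, as recalled in Section \ref{S2}. The system is \emph{null controllable in time $T$} if every $y_0\in K$ can be steered to $y(T)=0$. We write $\Tm$ for the infimum of these times. Offspring inherit the size of their parent, so the uncontrolled solution vanishes at time $S$. Hence $\Tm\le S$.

\begin{definition}
Let $\pi_1(a)=\exp(-\int_0^a\mu_1)$ and $\pi_2(s)=\exp(-\int_0^s\mu_2)$. The \emph{net maternity function} is $\kappa=\beta\pi_1$, extended by zero to $\R$. The first and last fertile ages are $\hat a=\min\supp\kappa$ and $\bar a=\max\supp\kappa$.
\end{definition}

Let $\F g(\zeta)=\int e^{-i\zeta a}g(a)\,da$. For $\nu>0$, let $\mathcal R_\nu$ be the class of compactly supported integrable functions with $\F g(\zeta)=O(|\zeta|^{-\nu})$ at infinity. This class is stable under multiplication by smooth functions. Convolution with one of its elements maps the Sobolev space $H^r(\R)$ into $H^{r+\nu}(\R)$.

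\begin{definition}
Let $\nu\ge1$. The function $\kappa$ has a \emph{break of order $\nu$} at $a_*$ if, near $a_*$ and for one choice of sign,
\begin{equation}\label{break}
\kappa(a)=c\,(\pm(a-a_*))_+^{\nu-1}+\kappa_1(a),\qquad
\limsup_{|\zeta|\to\infty}|\zeta|^\nu|\F\kappa_1(\zeta)|<|c|\,\Gamma(\nu).
\end{equation}
Here $c\ne0$, $\kappa_1$ is integrable with compact support, and $r_+^0$ means $\one_{r>0}$.
\end{definition}

For instance, if the $n$th derivative of $\kappa$ has bounded variation near $a_*$ and jumps there, then $a_*$ is a break of order $n+1$. Indeed, subtract the power carrying the jump and a Taylor polynomial. After a cut-off near $a_*$, the $n$th derivative of the remainder has arbitrarily small variation.

Set
\[
T_0=\max\{s_1,S-s_2\},\qquad \ell_0=\max\{a_1,\bar a-a_2\},\qquad \ell_1=a_1+(\bar a-a_2)_+,
\]
and, for $\ell\ge0$,
\[
\Theta(\ell)=\begin{cases}\min\big\{S,\ \max\{T_0+\ell,\ s_1+A-a_2\}\big\}&\text{if }\ell<s_2-s_1,\\ S&\text{otherwise.}\end{cases}
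\]
The main result is the following. It involves no relation between $a_1$ and $\hat a$.

\begin{theorem}\label{T1}
\begin{enumerate}
\item[(i)] For every fertility rate, $\Tm\ge\Theta(\ell_0)$.
\item[(ii)] If $\kappa$ has a break of order $\nu$ at a point of $(a_1,a_2)$ and $\kappa\in\mathcal R_\nu$, then
\[\Tm=\Theta(\ell_0).\]
In particular, this holds whenever $\beta$ has bounded variation and has a jump in $(a_1,a_2)$.
\item[(iii)] If $\kappa$ has such a break and $\kappa\in\mathcal R_{\nu_0}$ for some $\nu_0\in(0,\nu)$, then $\Tm\le\Theta(\lceil\nu/\nu_0\rceil A)$.
\end{enumerate}
\end{theorem}

The rates with a jump in $(a_1,a_2)$ form an open dense subset of the nonnegative functions of bounded variation, in the $BV$ norm. The next theorem treats controls that start before reproduction. It also shows that the condition $\kappa\in\mathcal R_\nu$ cannot be dropped in (ii).

\begin{theorem}\label{T2}
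If $a_1<\hat a$, then $\Tm\le\Theta(\ell_1)$. If also $s_2-s_1\neq\ell_1$, equality holds in each of the following cases:
\begin{enumerate}
\item[(a)] $a_2\le\hat a$ or $a_2\ge\bar a$;
\item[(b)] $\omega\ne(0,1)$, $s_1\le a_2<\bar a$, and there is $\nu>0$ such that $\kappa\notin\mathcal R_\nu$ while $\chi\kappa\in\mathcal R_\nu$ for all $\chi\in C_c^\infty(-\infty,\bar a)$.
\end{enumerate}
\end{theorem}

Without a break, a control that starts after reproduction may be of no use.

\begin{theorem}\label{T3}
Let $\omega\ne(0,1)$. Suppose that, for some $\delta_0>0$, the function $\kappa$ is real analytic on $[a_1-\delta_0,a_2+\delta_0]\subset(0,\bar a)$, and that its derivatives $\kappa^{(n)}$, $n\ge0$, span a dense subspace of $L^2(a_1-\delta_0,a_2)$. Then $\Tm=S$. More precisely, if $y_0$ can be steered to zero in a time $T<S$, then $y_0(x,a,s)=0$ for almost every $x\notin\omega$, $a<\bar a$ and $s<S-T$.
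\end{theorem}

All three behaviours occur for fertility curves of beta type.

\begin{corollary}\label{C}
Let $\omega\ne(0,1)$ and $\hat a>0$. Suppose that $\kappa(a)=(a-\hat a)^p(\bar a-a)^q\rho(a)$ on $(\hat a,\bar a)$, where $p,q\ge0$ and $\rho$ is positive and real analytic on $[\hat a,\bar a]$.
\begin{enumerate}
\item If $a_1<\hat a<a_2$ and $p\le q$, or if $a_1<\bar a<a_2$ and $q\le p$, then $\Tm=\Theta(\ell_0)$.
\item If $a_1<\hat a<a_2<\bar a$, $p>q$, $s_1\le a_2$ and $s_2-s_1\ne\ell_1$, then $\Tm=\Theta(\ell_1)$.
\item If $\hat a<a_1<a_2<\bar a$ and $p$ or $q$ is not an integer, then $\Tm=S$.
\end{enumerate}
\end{corollary}

We turn to earlier work. For age-structured populations with diffusion, local exact controllability goes back to Ainseba and Ani\c ta \cite{AA}. Hegoburu and Tucsnak \cite{HT} obtained null controllability in any time with controls acting at all ages. Fragnelli and Yamamoto \cite{FY} treated degenerate models with size by Carleman estimates. For controls localized in age and space, Maity, Tucsnak and Zuazua \cite{MTZ1,MTZ2} proved null controllability for $T>a_1+A-a_2$ when $a_1<\hat a$.

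The result that we improve is \cite[Theorem 1.2]{SEB}. It gives null controllability of \eqref{sys} when
\begin{equation}\label{old}
a_1<\hat a,\qquad T_0<\min\{a_2-a_1,\hat a-a_1\},\qquad T>A-a_2+a_1+S-s_2+s_1.
\end{equation}
Other birth laws and growth rates are considered in \cite{SB,Si}. Both papers keep the hypothesis $a_1<\hat a$ for rectangular control regions, and describe it as fundamental for their proofs.

For a model without diffusion, Olive \cite{Ol} recently showed by compactness--uniqueness that, under the Fattorini--Hautus test, the minimal time is the time needed by every characteristic to enter the control band or leave the domain. With diffusion and a control localized in space, the birth term is not a compact perturbation. Theorems \ref{T2} and \ref{T3} show that the minimal time can then be larger.

The contributions of this paper are as follows.
\begin{itemize}
\item Theorem \ref{T1} gives the exact minimal time with no condition of the type \eqref{old}. To our knowledge, it is the first null controllability result for these diffusive models, with a control localized in space, in which individuals may reproduce before they reach the controlled ages.
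\item The time improves even when \eqref{old} holds. Take $A=10$, $S=12$, $\hat a=3$, $\bar a=9$, $(a_1,a_2)=(2,6)$ and $s_1=S-s_2=1/2$. Then \eqref{old} requires $T>7$. In Corollary \ref{C} the minimal time is $9/2$ if $p\le q$, and $11/2$ if $p>q$.
\item Theorem \ref{T3} gives explicit fertility rates for which every initial state that is positive outside $\omega$ fails to be null controllable before time $S$.
\end{itemize}
The upper bound in Theorem \ref{T2} contains the theorem of \cite{SEB}. It is the argument of \cite{MTZ1,MTZ2} applied along each size characteristic, and we claim no new idea for it. The obstruction in Theorem \ref{T3} is similar in spirit to those for heat equations with memory \cite{GI,CZZ}. Titchmarsh's theorem was used for minimal control times by Hu and Olive \cite{HO}. We do not determine $\Tm$ for every bounded $\beta$, and we do not study the critical time $T=\Tm$.

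Section \ref{S2} constructs the controls. Section \ref{S3} proves the lower bounds, Theorem \ref{T3} and Corollary \ref{C}.

\section{Null controls along the characteristics}\label{S2}

Let $T<S$. System \eqref{sys} does not couple different values of $\xi=s-t$. The lines with $\xi>S-T$ leave the domain before time $T$. Those with $\xi<0$ enter it with zero data, and we put no control on them. So only $\xi\in(0,S-T)$ matters.

Fix such a $\xi$, and label each cohort by its birth date $\tau=t-a$. Define $z$ and $f$ by
\[
(y,u)(\cdot,a,\xi+t,t)=\pi_1(a)\,\frac{\pi_2(\xi+t)}{\pi_2(\xi)}\,(z,f)(t,t-a).
\]
Then \eqref{sys} becomes
\begin{equation}\label{fib}
\begin{cases}
\partial_tz(t,\tau)=Lz(t,\tau)+\one_D(t,\tau)\one_\omega f(t,\tau),&\tau_+<t<\tau+A,\\
z(t,t)=\displaystyle\int\kappa(t-\tau)z(t,\tau)\,d\tau,&t>0,\\
z(0,\tau)=z_0(\tau):=y_0(\cdot,-\tau,\xi)/\pi_1(-\tau),&-A<\tau<0,
\end{cases}
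\end{equation}
where
\[
D=\{t'<t<t'',\ a_1<t-\tau<a_2\},\qquad t'=(s_1-\xi)_+,\qquad t''=\min\{T,s_2-\xi\}.
\]
By Duhamel's formula, the births $z(t,t)$ solve a linear Volterra equation with bounded kernel $\kappa(a)e^{aL}$. This gives the mild solution. Its source term is bounded because $\pi_1$ is nonincreasing. The functions $z(t,\cdot)$ and $f$ are square integrable wherever the age stays away from $A$.

Since $t''-t'=\min\{T,\,T-s_1+\xi,\,s_2-\xi,\,s_2-s_1\}$, we have
\begin{equation}\label{window}
\inf_\xi\,(t''-t')=\min\{s_2-s_1,\,T-T_0\},\qquad \sup_\xi t'=s_1 .
\end{equation}
The uncontrolled solution is $z(t,\tau)=e^{tL}v(\tau)$, where
\begin{equation}\label{free}
v=z_0\ \text{ on }(-A,0),\qquad v=\kappa*v\ \text{ on }(0,\infty).
\end{equation}
The map $y_0(\cdot,\cdot,\xi)\mapsto v$ is continuous from $L^2(0,A;H)$ to $L^2_{\rm loc}(-A,\infty;H)$.

For $h>0$, let $w_0\mapsto U(\cdot)w_0\in L^2(0,h;H)$ be the control of minimal norm in Assumption \ref{A2}, extended by zero for $t>h$. This map is linear and bounded. Let $Y(t)w_0$ be the corresponding trajectory. Then $Y$ is bounded and strongly continuous, $Y(0)=I$, and $Y(t)=0$ for $t\ge h$.

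\subsection{Proof of the upper bounds}
For $\ell,d\ge0$, we say that \emph{$P(\ell,d)$ holds} if, for all $t_0>d$ and $\varepsilon>0$, there is a bounded linear map $y_0(\cdot,\cdot,\xi)\mapsto f\in L^2(\R^2;H)$, independent of $\xi$, with two properties. First, $f$ is supported in $\{t_0\le t\le t_0+\ell+\varepsilon,\ a_1\le t-\tau\le a_2\}$. Second, the solution of \eqref{fib} with source $\one_\omega f$ satisfies
\[
z(t,\tau)=0\qquad\text{for }t\ge t_0+\ell+\varepsilon\text{ and }\tau>t_0-a_2+\varepsilon.
\]

\begin{lemma}\label{red}
Suppose that $P(\ell,d)$ holds, that $\min\{s_2-s_1,T-T_0\}>\ell+d$ and that $T>s_1+d+A-a_2$. Then \eqref{sys} is null controllable in time $T$.
\end{lemma}

\begin{proof}
We may assume $T<S$. Choose $\varepsilon>0$ such that $2\varepsilon$ is smaller than the gaps in both inequalities. Let $t_0(\xi)$ be the least multiple of $\varepsilon$ that exceeds $t'+d$. By \eqref{window}, $t_0+\ell+\varepsilon<t''$ and $t_0-a_2+\varepsilon<T-A$. So the control is supported in $\overline D$, and all cohorts alive at time $T$ vanish. The step function $t_0(\xi)$ takes finitely many values, and the weight relating $u$ to $f$ is at most $1$. Hence $u$ is measurable and $\|u\|_{L^2(0,T;K)}\le C\|y_0\|_K$.
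\end{proof}

\begin{proposition}\label{early}
If $a_1<\hat a$, then $P(\ell_1,0)$ holds.
\end{proposition}

\begin{proof}
Take $h<\min\{a_2-a_1,\hat a-a_1,\varepsilon/2\}$. For $\tau>t_0-a_2+h$, put $r(\tau)=\max\{t_0,\tau+a_1\}$ and apply the control $U(t-r(\tau))z(r(\tau),\tau)$ during $(r(\tau),r(\tau)+h)$. The age of the cohort then lies in $(a_1,a_2)$. Each $z(t,\tau)$ is the image of $z(\tau_+,\tau)$ under a uniformly bounded operator. So the births again solve a Volterra equation with bounded kernel, and the control depends boundedly on the datum.

After time $t_0+h$, a nonzero cohort either has age less than $a_1+h<\hat a$ or satisfies $\tau\le t_0-a_2+h$. Births therefore stop by time $t_0+h+(\bar a-a_2)_+$. The last cohort born is removed at most $a_1+h$ later.
\end{proof}

The next lemma says that cohorts with ages near a break can produce any sufficiently regular birth signal for a short time. The removal of the compact term in its proof is the classical argument for local solvability.

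\begin{lemma}\label{solv}
Let $\kappa$ have a break of order $\nu$ at $a_*$, and let $J\ni a_*$ be a sufficiently small open interval. For all small $h>0$ there is a bounded linear operator $R:H^\nu(-h,h;H)\to L^2(-J;H)$ such that $\kappa*Rg=g$ on $(-h,h)$.
\end{lemma}

\begin{proof}
It suffices to treat scalar functions and then let $R$ act on the coordinates in an orthonormal basis of $H$. Choose $J$ so that \eqref{break} holds near $\overline J$, and call $E$ the power in \eqref{break}. Take an open interval $J'\Subset J$ containing $a_*$, and $\chi\in C_c^\infty(J')$ equal to $1$ near $a_*$. Near $\overline J$ we have $\kappa=\chi E+\kappa_2$, with $\kappa_2-\kappa_1\in C_c^\infty(\R)$. The standard Fourier transform of a truncated power gives
\[
|\zeta|^\nu|\F(\chi E)(\zeta)|\longrightarrow|c|\,\Gamma(\nu)\qquad\text{as }|\zeta|\to\infty.
\]
Thus, for small $h$, the map $w\mapsto\kappa*w$ is bounded from $L^2(-J)$ to $H^\nu(-h,h)$. The dual of $H^\nu(-h,h)$ is
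\[
X_h=\{\psi\in H^{-\nu}(\R):\supp\psi\subset[-h,h]\}.
\]
Up to reflections, the adjoint map is $\psi\mapsto(\kappa*\psi)|_J$. It is enough to show that the adjoint is bounded below for small $h$.

Fix $h_0$ so small that $\supp\chi+[-h_0,h_0]\subset J'$, that $J'+[-h_0,h_0]\subset J$, and that the decomposition of $\kappa$ holds on $J+[-h_0,h_0]$. For $\psi\in X_{h_0}$, Plancherel's theorem and the strict inequality in \eqref{break} give
\begin{equation}\label{fred}
\|\kappa*\psi\|_{L^2(J')}\ge\|(\chi E)*\psi\|_{L^2(\R)}-\|\kappa_2*\psi\|_{L^2(\R)}\ge c_1\|\psi\|_{H^{-\nu}}-C\|\psi\|_{H^{-\nu-1}},
\end{equation}
with $c_1>0$. By Rellich's theorem, $N=\{\psi\in X_{h_0}:\kappa*\psi=0\text{ on }J'\}$ is finite dimensional.

Suppose that there are unit vectors $\psi_n\in X_{1/n}$ with $\kappa*\psi_n\to0$ in $L^2(J)$. A subsequence converges weakly in $H^{-\nu}$ and strongly in $H^{-\nu-1}$ to some $\psi$ supported at the origin. By \eqref{fred}, $\psi\ne0$. Also $\kappa*\psi=0$ on $J$. The translates of $\psi$ by less than $h_0$ are then linearly independent elements of $N$, a contradiction.
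\end{proof}

\begin{proposition}\label{late}
Let $\kappa\in\mathcal R_{\nu_0}$ have a break of order $\nu$ at $a_*\in(a_1,a_2)$. Let $j\ge0$ be an integer with $(j+1)\nu_0\ge\nu$. Then $P(\ell_0,j\bar a)$ holds.
\end{proposition}

\begin{proof}
We build a finite chain of uncontrolled solutions, in which consecutive ones differ only at controlled ages and have the same births. We then pass from each to the next with the heat control $U$.

Fix $t_0>j\bar a$ and $\varepsilon>0$. Take $J\Subset(a_1,a_2)$ as in Lemma \ref{solv}. Take $h$ as in that lemma, with
\[
5h<\varepsilon,\qquad 3h\le a_2-a_1,\qquad J\subset(a_1+h,a_2-h).
\]
Put $t_i=t_0+ih$ and $E_i=(t_{i+1}-a_2,\,t_i-a_1)$. The cohorts in $E_i$ have ages in $(a_1,a_2)$ throughout $[t_i,t_{i+1}]$.

\step{Step 1: Regularity.}
Let $v$ solve \eqref{free}. Since $\supp\kappa\subset[0,\bar a]$, convolution with $\kappa$ maps $H^r_{\rm loc}(c-\bar a,\infty;H)$ to $H^{r+\nu_0}_{\rm loc}(c,\infty;H)$. By induction, $v\in H^{i\nu_0}_{\rm loc}((i-1)\bar a,\infty;H)$ for all $i\ge0$. So for every smooth function $\theta$,
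\begin{equation}\label{reg}
\theta v-\kappa*(\theta v)\in H^\nu_{\rm loc}(j\bar a,\infty;H),
\end{equation}
with continuous dependence on the datum.

\step{Step 2: The chain.}
Take $\phi\in C^\infty(\R)$ with $\phi=1$ on $(-\infty,0]$ and $\phi=0$ on $[h,\infty)$. Set $\theta_0=1$ and
\[
\theta_i(\tau)=\phi(\tau-t_1+a_2)+\phi(\tau-t_1)\,\phi(t_{i-1}-a_1-\tau),\qquad i\ge1.
\]
Then $\theta_1=1$ on $(-\infty,t_1)\setminus E_0$. For $i\ge1$, the difference $\theta_{i+1}-\theta_i$ vanishes outside $(t_i-2h-a_1,t_i-a_1)\subset E_i$.

Put $v_0=v$. For $i\ge1$, \eqref{reg} and a translate of Lemma \ref{solv} give $w_i\in L^2(t_i-J;H)$ with
\[
\kappa*w_i=\theta_iv-\kappa*(\theta_iv)\quad\text{on }(t_{i-1},t_{i+1}).
\]
Put $v_i=\theta_iv+w_i$. We have $t_i-J\subset E_{i-1}\cap E_i\subset(-\infty,t_{i-1})$. Therefore, for every $i\ge0$,
\begin{gather}
v_i=\kappa*v_i\ \text{ and }\ v_{i+1}=\kappa*v_{i+1}\quad\text{on }(t_i,t_{i+1}),\label{ch1}\\
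v_i=v_{i+1}\quad\text{on }(-\infty,t_{i+1})\setminus E_i.\label{ch2}
\end{gather}

Let $n$ be the least integer with $t_n\ge t_0+\ell_0+4h$. Since $\ell_0\ge a_1$, the second term of $\theta_n$ vanishes identically. Hence $\theta_nv=0$ on $[t_2-a_2,\infty)$. Since $\ell_0\ge\bar a-a_2$, both $\theta_nv$ and $\kappa*(\theta_nv)$ vanish on $(t_{n-1},\infty)$. Thus $w_n=0$, and $v_n=\kappa*v_n$ on all of $(t_{n-1},\infty)$.

\step{Step 3: The control.}
Put $d_i=\one_{E_i}(v_i-v_{i+1})$. The interval $(t_i,t_{i+1})$ does not meet $E_i$. So \eqref{ch1} and \eqref{ch2} give
\begin{equation}\label{silent}
\kappa*d_i=v_i-v_{i+1}=0\quad\text{on }(t_i,t_{i+1}).
\end{equation}
Define $z=e^{tL}v(\tau)$ for $t\le t_0$ and $z=e^{tL}v_n(\tau)$ for $t\ge t_n$, with $f=0$ at these times. For $t_i\le t\le t_{i+1}$ and $0\le i<n$, define
\[
z(t,\tau)=e^{tL}v_{i+1}(\tau)+Y(t-t_i)e^{t_iL}d_i(\tau),\qquad f(t,\tau)=U(t-t_i)e^{t_iL}d_i(\tau).
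\]
These formulas agree at the times $t_i$, by \eqref{ch2} and because $Y(0)=I$ and $Y(h)=0$. The first equation of \eqref{fib} holds by the definition of $Y$.

The operator $Y(t-t_i)e^{t_iL}$ does not depend on $\tau$, so it can be taken out of the birth integral. By \eqref{ch1} and \eqref{silent},
\[
\int\kappa(t-\tau)z(t,\tau)\,d\tau=e^{tL}v_{i+1}(t)=z(t,t).
\]
So $z$ solves \eqref{fib}. The control has the required support, and $\|f\|_{L^2}^2\le C\sum_{i<n}\|d_i\|_{L^2}^2$. Finally $t_n<t_0+\ell_0+\varepsilon$, and $z(t,\tau)=0$ for $t\ge t_n$ and $\tau\ge t_0-a_2+2h$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{T1} and \ref{T2}]
If $P(\ell,0)$ holds, Lemma \ref{red} gives $\Tm\le\Theta(\ell)$. Apply this with Proposition \ref{early} for Theorem \ref{T2}, and with Proposition \ref{late} and $j=0$ for Theorem \ref{T1}(ii). If $\beta$ has bounded variation and a jump in $(a_1,a_2)$, the same is true of $\kappa$. Then $\kappa\in\mathcal R_1$ and the jump is a break of order $1$.

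For Theorem \ref{T1}(iii), take $j=\lceil\nu/\nu_0\rceil-1$ and $d=j\bar a$ in Lemma \ref{red}. Both $d+\ell_0$ and $d+A-a_2$ are at most $(j+1)A$, and $s_1\le T_0$.
\end{proof}

\begin{remark}
Proposition \ref{late} uses only that $L$ generates a semigroup on a separable Hilbert space and is null controllable in every time. It therefore applies to the corresponding models without size in \cite{MTZ1,MTZ2}. Under the hypothesis of Theorem \ref{T1}(ii), they are null controllable for $T>\max\{a_1,A-a_2\}$, whether or not $a_1<\hat a$.
\end{remark}

\section{Obstructions to null controllability}\label{S3}

We use Titchmarsh's theorem \cite[Theorem 4.3.3]{Ho}: if $g_1,g_2$ are nonzero compactly supported integrable functions, then
\[
\max\supp(g_1*g_2)=\max\supp g_1+\max\supp g_2.
\]
By truncation, it also applies when $g_2$ is locally integrable on an open half-line $(c,\infty)$ and its support is bounded above.

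We also need some facts about $L$. Let $\mathcal E$ be the space of functions that belong to the domain of every power of $L$ and vanish on $\omega$. It is invariant under $L$. The construction in (b) below is the finite propagation speed method of \cite{CGT}.

\begin{lemma}\label{spec}
\begin{enumerate}
\item[(a)] The space $H$ has an orthonormal basis $(e_j)_{j\ge1}$ with $Le_j=-\lambda_je_j$, where $0<\lambda_1<\lambda_2<\cdots$ and $\lambda_j\ge cj^2$.
\item[(b)] Let $\omega\ne(0,1)$. Then $\mathcal E$ is dense in $\{w\in H:w=0\text{ on }\omega\}$. For each $j$ there is $\eta\in\mathcal E$ with $\langle\eta,e_j\rangle\ne0$ and $\|L^n\eta\|\le C^nn^{4n}$ for all $n\ge1$.
\item[(c)] Let $\omega\ne(0,1)$ and $r>0$. If $e^{rL}w$ vanishes outside $\omega$, then $w=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the nodes $x_i=\frac12(i/n)^{2/(2-M)}$, $0\le i\le n$, and their mirror images $1-x_i$. A direct computation gives $\int_{x_i}^{x_{i+1}}(x-x_i)x^{-M}dx\le Cn^{-2}$. If $w\in H^1_0$ vanishes at the $2n-1$ interior nodes, the Cauchy--Schwarz inequality on each cell gives $\|w\|^2\le Cn^{-2}\int\gamma|w'|^2$. By the min--max principle, the spectrum is discrete and $\lambda_j\ge cj^2$.

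For two eigenfunctions $w,\tilde w$ with the same eigenvalue, $\gamma(w\tilde w'-w'\tilde w)$ is constant. The constant is zero, because $|w|+|\tilde w|\le Cx^{1/2}$ and $\liminf_{x\to0}x^{1/2}(|w'|+|\tilde w'|)=0$. So the eigenvalues are simple.

(b) The equation $w_{rr}=Lw$ propagates at speed at most $\sqrt{\max k}$. Indeed, its energy flux $2\gamma w_xw_r$ is at most $\sqrt k$ times the energy density $w_r^2/\sigma+\gamma w_x^2$. Let $\eta_0\in H$ have compact support in $(0,1)\setminus\overline\omega$. Let $\varrho\ge0$ be a Gevrey function of order $2$, of integral $1$, supported close to $0$. Then
\[
\eta=\int\varrho(r)\cos(r\sqrt{-L})\,\eta_0\,dr\in\mathcal E,\qquad L^n\eta=\int\varrho^{(2n)}(r)\cos(r\sqrt{-L})\,\eta_0\,dr .
\]
This gives the bound on $L^n\eta$. Moreover $\eta\to\eta_0$ as $\supp\varrho$ shrinks. As a solution of a second order differential equation, $e_j$ vanishes on no interval. So $\eta_0$, and then $\eta$, can be chosen not orthogonal to $e_j$.

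(c) For $\eta\in\mathcal E$, all derivatives of the analytic function $t\mapsto\langle e^{tL}w,\eta\rangle$ vanish at $r$. This Dirichlet series is thus zero, so $\langle w,e_j\rangle\langle e_j,\eta\rangle=0$ for all $j$. Now use (b).
\end{proof}

\begin{lemma}\label{ext}
Let $z$ solve \eqref{fib} with $t'<t''$ and $z(T,\cdot)=0$. Then $z(t'',\tau)=0$ for $t''-\bar a<\tau<t''$. If $a_1\le\bar a$, every cohort born after $(t''-a_1)_+$ vanishes identically.
\end{lemma}

\begin{proof}
Extend $z$ by zero after time $T$, and fix $j$. For $\tau>t''-A$, the number $w(\tau)=e^{\lambda_jt}\langle z(t,\tau),e_j\rangle$ does not depend on $t\ge\max\{t'',\tau\}$. The function $w$ vanishes for large $\tau$ and satisfies $w=\kappa*w$ on $(t'',\infty)$.

Suppose that $\tau^*=\max\supp w>t''-\bar a$. By Titchmarsh's theorem, $\tau^*+\bar a$ lies in $\supp(\kappa*w)$, hence in $\supp w$. This is absurd, so $w=0$ on $(t''-\bar a,\infty)$. The last assertion follows, because cohorts born after $t''-a_1$ are never controlled and $e^{tL}$ is injective.
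\end{proof}

\subsection{Proof of the lower bounds}

\begin{proposition}\label{low}
If \eqref{sys} is null controllable in a time $T<S$, then for almost every $\xi\in(0,S-T)$,
\[
t''-t'>\ell_0\qquad\text{and}\qquad T\ge t'+A-a_2 .
\]
\end{proposition}

\begin{proof}
Take $y_0=\pi_1(a)e_1(x)$ and a null control. The function $z_1=e^{\lambda_1t}\langle z,e_1\rangle$ satisfies the birth law and $\partial_tz_1=\one_Df_1$, where $f_1=e^{\lambda_1t}\langle\one_\omega f,e_1\rangle$.

Let $v$ be the scalar solution of \eqref{free} with datum $1$. It is continuous on $[0,\infty)$ and has no first zero, since $\kappa\ge0$ and $\kappa\not\equiv0$. So $v\ge c>0$ on $(-A,T]$. If $t''\le t'$ or $a_1\ge\bar a$, the control does not affect the births, and the cohorts born just before $T$ do not vanish. Hence $t'<t''$ and $a_1<\bar a$.

For $\tau<t'$ we have $z_1(t',\tau)=v(\tau)$. The cohorts with $\tau<t'-a_2$ are never controlled, so none of them can be alive at time $T$. This gives $T\ge t'+A-a_2$.

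Let $|D_\tau|$ be the time that cohort $\tau$ spends in $D$. By Lemma \ref{ext} and the Cauchy--Schwarz inequality, for $t''-\bar a<\tau<t'$,
\[
c^2\le|D_\tau|\int\one_D|f_1(t,\tau)|^2dt,\qquad |D_\tau|\le\min\{(t''-a_1-\tau)_+,\,(\tau-t'+a_2)_+\}.
\]
If $t''-t'\le a_1$, integrate over $\tau$ slightly below $t''-a_1$. If $t''-t'\le\bar a-a_2$, integrate over $\tau$ slightly above $t'-a_2$. In both cases $\int d\tau/|D_\tau|=\infty$, while the controlled ages involved stay away from $A$. This contradicts the square integrability of $f_1$.
\end{proof}

By \eqref{window}, Proposition \ref{low} gives $s_2-s_1>\ell_0$, $T\ge T_0+\ell_0$ and $T\ge s_1+A-a_2$. This proves Theorem \ref{T1}(i), and completes the proof of Theorem \ref{T1}.

\begin{proof}[Proof of the equality in Theorem \ref{T2}]
If $a_2\ge\bar a$, then $\ell_0=\ell_1$ and Theorem \ref{T1}(i) applies. Let $a_2<\bar a$, and suppose that \eqref{sys} is null controllable in a time $T<S$. By \eqref{window} and Proposition \ref{low}, it suffices to show that $t''-t'\ge\ell_1$ for almost every $\xi$.

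\step{Case 1: $a_2\le\hat a$.}
Keep the notation of the last proof. Let $w(\tau)$ be the constant value of $z_1(t,\tau)$ for $t-\tau\ge a_2$. Since $\supp\kappa\subset[a_2,\bar a]$, we have $z_1(t,t)=(\kappa*w)(t)$ for $t>0$. By Lemma \ref{ext}, both $w$ and $\kappa*w$ vanish after $t''-a_1>0$. On the other hand, $w>0$ on $(-A,t'-a_2)$. Titchmarsh's theorem gives $t'-a_2+\bar a\le t''-a_1$, as required.

\step{Case 2: Hypothesis (b).}
Suppose that $t''-t'<\ell_1$ for some $\xi$. By continuity, there are $\tau_0$, $\varepsilon>0$ and an interval of values of $\xi$ on which
\[
\max\{-A,\ t''-a_1-\bar a\}<\tau_0-3\varepsilon<\tau_0+3\varepsilon<t'-a_2\le0 .
\]
The last inequality uses $s_1\le a_2$. Put $I=(\tau_0+\bar a-2\varepsilon,\tau_0+\bar a+2\varepsilon)$. By Proposition \ref{low}, $I\subset(t''-a_1,t'')\subset(0,T)$ for almost all of these $\xi$.

Take $\chi\in C_c^\infty(\bar a-\varepsilon/2,\bar a+\varepsilon/2)$ equal to $1$ near $\bar a$. Then $\kappa_0=(1-\chi)\kappa$ belongs to $\mathcal R_\nu$, while $\chi\kappa$ does not. We claim that there is $w\in L^2(\tau_0-\varepsilon,\tau_0+\varepsilon)$ with
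\begin{equation}\label{rough}
(\chi\kappa)*w\notin H^\nu(\R).
\end{equation}
Otherwise, by the closed graph theorem and translation invariance, convolution with $\chi\kappa$ would be bounded from $L^2(-r,r)$ to $H^\nu(\R)$ for every $r$. For large $r$, the image of $e^{i\zeta t}\one_{(-r,r)}$ equals $\F(\chi\kappa)(\zeta)e^{i\zeta t}$ on $(-1,1)$. This would give $\chi\kappa\in\mathcal R_\nu$. So $w$ exists, and it can be taken real. The function in \eqref{rough} has compact support in $I$.

Take $z_0=w\,e_1$ for all $\xi$, and a null control. Choose $\eta\in\mathcal E$ with $\langle e_1,\eta\rangle\ne0$, and put $Z(t,\tau)=\langle z(t,\tau),\eta\rangle$. By Lemma \ref{ext}, there are no births during $I$. If $t\in I$ and $t-\tau\in\supp\chi$, the cohort $\tau$ belongs to the initial population and is never controlled. The birth law thus reads
\begin{equation}\label{diag}
e^{-\lambda_1t}\langle e_1,\eta\rangle\,((\chi\kappa)*w)(t)=-\int\kappa_0(t-\tau)Z(t,\tau)\,d\tau,\qquad t\in I.
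\end{equation}
Only the cohorts in the fixed interval $(\tau_0-2\varepsilon,t''-a_1)$ contribute. Set $Z=0$ for other $\tau$, and continue each cohort past the age $A$ by the free heat flow.

All the functions $L^n\eta$ vanish on $\omega$. Hence $\partial_t^nZ=\langle z,L^n\eta\rangle$, and $Z\in C^\infty(I;L^2(\R))$. It follows that
\[
\Phi(t,r)=\int\kappa_0(r-\tau)Z(t,\tau)\,d\tau\quad\text{belongs to }C^\infty(I;H^\nu(\R_r)).
\]
Its trace $\Phi(t,t)$ belongs to $H^\nu_{\rm loc}(I)$. To see this, cut off in $t$ and expand in a Fourier series in $t$. The coefficients decay rapidly in $H^\nu$, and multiplication by the $n$th exponential has norm $O((1+|n|)^\nu)$ on $H^\nu$. Now \eqref{diag} contradicts \eqref{rough}.
\end{proof}

\subsection{Proof of Theorem \ref{T3} and Corollary \ref{C}}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $\xi$ and a solution of \eqref{fib} with $z(T,\cdot)=0$. Call a time $t$ \emph{quiet} if, for almost every $a$,
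\[
z(t,t-a)=0\ \text{ when }a\in(0,a_1)\cup(a_2,\bar a),\qquad
z(t,t-a)=0\text{ outside }\omega\ \text{ when }a\in(a_1,a_2).
\]
The set of quiet times in $[0,T]$ is closed and contains $T$. Let $t_*$ be its least element. The theorem follows if $t_*=0$. We suppose that $t_*>0$ and find earlier quiet times.

\step{Step 1: The birth law before $t_*$.}
Put $2d=\min\{t_*/2,\bar a-a_2\}$. Let $0<\delta<\min\{d,\delta_0\}$, to be reduced below, and let $I=(t_*-\delta,t_*)$. Since $t_*$ is quiet and $e^{tL}$ is injective, the cohorts with $t_*-a_1<\tau<t_*$ vanish up to time $t_*$. In particular there are no births during $I$. Likewise, the cohorts with $t_*-\bar a<\tau<t_*-a_2$ vanish as soon as their age reaches $a_2$. For $t\in\overline I$, define
\[
G_n(t)=\int_{t_*-a_2-\delta}^{t_*-a_1}\kappa^{(n)}(t-\tau)z(t,\tau)\,d\tau=\int_{a_1-\delta_0}^{a_2}\kappa^{(n)}(a)z(t,t-a)\,da .
\]
By analyticity, $\|G_n(t)\|\le C_0^{n+1}n!$, with $C_0$ independent of $\delta$. We fix $\delta$ so that $C_0\delta\le1/4$.

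The birth law gives $G_0=-g$ on $I$, where $g$ is the contribution of the cohorts with $\tau<t_*-\bar a$. These are uncontrolled after time $t_*-2d$, so
\begin{equation}\label{g}
g(t)=e^{(t-t_*+2d)L}\int_{\tau<t_*-\bar a}\kappa(t-\tau)z(t_*-2d,\tau)\,d\tau=e^{dL}\tilde g(t),
\end{equation}
with $\tilde g$ bounded on $I$. For $\eta\in\mathcal E$, the first formula for $G_n$ and the quietness of $t_*$ give
\begin{equation}\label{ode}
\frac d{dt}\langle G_n,\eta\rangle=\langle G_n,L\eta\rangle+\langle G_{n+1},\eta\rangle\quad\text{on }I,\qquad \langle G_n(t_*),\eta\rangle=0 .
\end{equation}

\step{Step 2: The function $g$ vanishes on $I'=(t_*-\delta/2,t_*)$.}
Fix $j$ and take $\eta$ from Lemma \ref{spec}(b). In this step, constants may depend on $j$ but not on $n$ or $N$. For $N\ge j$ put
\[
\eta_N=\prod_{i\le N,\ i\ne j}(1+L/\lambda_i)\,\eta\in\mathcal E .
\]
This function is orthogonal to $e_i$ for $i\le N$, $i\ne j$. Since the eigenvalues are simple and $\sum1/\lambda_i<\infty$,
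\[
|\langle\eta_N,e_j\rangle|\ge c>0,\qquad\|\eta_N\|\le C^NN^{4N}.
\]
Let $\psi(t)=(t-t_*+\delta)^{2n}$ and $\Psi(t)=e^{\lambda_jt}\psi(t)\eta_N$. We integrate by parts $n$ times using \eqref{ode}. There are no boundary terms, and we obtain
\begin{equation}\label{ibp}
\Big|\int_I\langle g,(\partial_t+L)^n\Psi\rangle\,dt\Big|=\Big|\int_I\langle G_n,\Psi\rangle\,dt\Big|\le C\,C_0^n\,n!\,\delta^{2n}\|\eta_N\|.
\end{equation}

Expand the left side in the basis $(e_i)$. The mode $j$ contributes $\langle\eta_N,e_j\rangle\frac{(2n)!}{n!}\delta^nM_n$, where
\[
M_n=\int_Ie^{\lambda_jt}\langle g(t),e_j\rangle\Big(\frac{t-t_*+\delta}{\delta}\Big)^ndt .
\]
The other modes $i\le N$ contribute nothing. For $i>N$ we have, on $I$,
\[
|(\partial_t+\lambda_j-\lambda_i)^n\psi|\le\delta^n(2n+\delta\lambda_i)^n\le(2n\delta)^ne^{\delta\lambda_i/2}.
\]
By \eqref{g} and $\delta<d$, these modes together contribute at most $C(2n\delta)^ne^{-d\lambda_N/2}\|\eta_N\|$. Since $(2n)!/n!\ge n^n\ge n!$, \eqref{ibp} yields
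\[
|M_n|\le C\|\eta_N\|\big(4^{-n}+2^ne^{-d\lambda_N/2}\big).
\]
Take $N=\lceil n^{2/3}\rceil$ for large $n$. Then $\|\eta_N\|\le e^{o(n)}$ and $\lambda_N\ge cn^{4/3}$, so $M_n=O(2^{-n})$.

We conclude by a classical argument on moments. If $F\in L^2(0,1)$ and $\int_0^1r^nF(r)\,dr=O(2^{-n})$, then $\int_0^1F(r)(\zeta-r)^{-1}dr$ extends holomorphically to $|\zeta|>1/2$. Its jump across $(1/2,1)$ is a nonzero multiple of $F$, so $F=0$ there. Hence $\langle g,e_j\rangle=0$ on $I'$. Since $\delta$ does not depend on $j$, we get $g=0$ on $I'$.

\step{Step 3: Every $t\in I'$ is quiet.}
The integral in \eqref{g} vanishes for $t\in I'$ by Step 2, and for $t\ge t_*$ because $\supp\kappa\subset[0,\bar a]$. Titchmarsh's theorem, applied to each coordinate, shows that the cohorts with $t_*-\delta/2-\bar a<\tau<t_*-\bar a$ vanish from time $t_*-2d$ on. Together with Step 1, this gives $z(t,t-a)=0$ for $t\in I'$ and $a\in(a_2,\bar a)$.

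Next, $G_0=0$ on $I'$. By \eqref{ode} and induction, $\langle G_n(t),\eta\rangle=0$ for all $n$, all $\eta\in\mathcal E$ and all $t\in I'$. The density hypothesis gives $\langle z(t,t-a),\eta\rangle=0$ for almost every $a\in(a_1-\delta_0,a_2)$. By Lemma \ref{spec}(b), $z(t,t-a)$ vanishes outside $\omega$ at these ages.

Cohorts of age less than $a_1$ have not yet been controlled. By Lemma \ref{spec}(c), those with age in $(a_1-\delta_0,a_1)$ vanish entirely. Younger ones vanish by Step 1. So $t$ is quiet, which contradicts the choice of $t_*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C}]
The Fourier asymptotics of truncated powers show that $\kappa$ has breaks of order $p+1$ at $\hat a$ and $q+1$ at $\bar a$, and that $\kappa\in\mathcal R_{1+\min\{p,q\}}$. So (1) follows from Theorem \ref{T1}(ii). If $p>q$, hypothesis (b) of Theorem \ref{T2} holds with $\nu=p+1$, which gives (2).

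For (3), we check the density hypothesis of Theorem \ref{T3}. Suppose that $p$ is not an integer; the other case is symmetric. Let $w\in L^2$ be nonzero, compactly supported in $(\hat a,\bar a)$, and orthogonal to all the derivatives of $\kappa$. Put $\alpha=\min\supp w$. By Taylor's formula,
\[
F(r)=\int\kappa(a+r)w(a)\,da
\]
vanishes for small $r$. Write $\kappa=(a-\hat a)^p\tilde\rho(a)$, where $\tilde\rho$ is holomorphic near $[\hat a,\max\supp w]$ and $\tilde\rho(\hat a)\ne0$. Use the principal branch of the power. For small $\varepsilon$, the function $F$ continues holomorphically to the two rectangles
\[
\hat a-\alpha-\varepsilon<\operatorname{Re}r<\varepsilon,\qquad0<\pm\operatorname{Im}r<\varepsilon,
\]
and it vanishes on both. Subtracting the two boundary values, we find
\[
\sin(\pi p)\int(\hat a-a-r)_+^p\,\tilde\rho(a+r)\,w(a)\,da=0\qquad\text{for }\hat a-\alpha-\varepsilon<r<\hat a-\alpha .
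\]
By Titchmarsh's theorem, the support of this convolution has maximum exactly $\hat a-\alpha$. This is a contradiction. So the derivatives of $\kappa$ span a dense subspace of $L^2$ on every compact subinterval of $(\hat a,\bar a)$, and Theorem \ref{T3} applies.
\end{proof}

\end{document}
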